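# How Much Risk Sharing Survives Perfect Foresight? A Sharp Asymptotic Bound under Limited Commitment

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far public information about future income can reduce risk sharing under two-sided limited commitment in continuous time. Income is a diffusion, utilities are smooth and concave, and the autarkic ratio of marginal utilities has nonzero volatility at the initial state. We show that autarky is not optimal at any discount rate under any public information structure, even if the whole income path is known at date zero. Under an integrability condition, we then obtain a sharp lower bound as the discount rate $\rho$ grows. The smallest fraction of the surplus that survives advance information tends to $288\pi^3/\Gamma(1/6)^6=0.3002\ldots$, whatever the utilities and the diffusion. Perfect foresight attains this limit, as does any forecast horizon that is long relative to $\rho^{-2}$. In the same limit, foresight replaces the uniform distribution of transfers on a risk-sharing band by an explicit law with unbounded support. The proof computes the long-run cost and the residual law of total variation denoising of a Brownian path.

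**JEL Classification:** C61, D83, D86, E21

**Keywords:** limited commitment, risk sharing, advance information, duality, singular control, total variation denoising

## 1 Introduction

Households appear to know more about their future incomes than their income histories reveal (e.g., Stoltenberg and Singh (2020)). When contracts must be self-enforcing, such knowledge is costly even if it is public. A party who learns that he will be a net payer for a long time prefers to leave.

Miao and Zhang (2015) solve two examples of two-sided limited commitment with Brownian income shocks. They find that autarky is never optimal, however impatient the parties are. Their parties observe only past and current income, and each stays in the contract because the next shock may make him a recipient. This leaves two questions open. Does their conclusion depend on shocks being unforeseen? If it does not, how much of the surplus can be guaranteed without any assumption on what the parties publicly know?

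We answer the first question for general diffusions and utilities under a local smoothness and nondegeneracy condition. Autarky is never optimal under any public information structure. Indeed, almost every income path supports a profitable self-enforcing contract when the path is common knowledge from the start.

Our main contribution answers the second question in the limit of great impatience, under an additional integrability condition. Let $s$ be the volatility of the log autarkic marginal utility ratio and $\gamma$ the sum of the two coefficients of absolute risk aversion, both at the initial state. As $\rho\to\infty$, the largest sustainable surplus is asymptotic to

$$\frac{9}{128}\,\frac{s^4}{\gamma\rho^3}\quad\text{without advance information},\qquad \frac{81\pi^3}{4\,\Gamma(1/6)^6}\,\frac{s^4}{\gamma\rho^3}\quad\text{with perfect foresight}.$$

Every other information structure lies between these two. In the limit, therefore, at least 30.02 percent of the surplus survives, and the exact constant cannot be improved. Perfect foresight leaves no risk to insure, so this part of the surplus can be earned by intertemporal trade alone.

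Foresight also changes the contract. Without it, the rescaled transfer is asymptotically uniform on a band. With it, the limiting law has unbounded support, and we express it in terms of two beta and two gamma random variables.

The difficulty is that income is no longer a state variable once its future is known, so the Hamilton-Jacobi-Bellman equation of Miao and Zhang is unavailable. We reduce the dual problem to tracking a known Brownian path with a quadratic loss and a proportional adjustment cost. Each level set of the optimal tracker is determined by two reservoirs, one run forward in time and one backward. Their contents have explicit limiting laws. We then construct contracts that attain the dual bound.

**Related Literature** The model belongs to the literature of Thomas and Worrall (1988), Kocherlakota (1996), and Ligon, Thomas, and Worrall (2002). Tian and Zhang (2013) characterize when autarky can be improved upon in discrete time. Our upper bounds use the weak duality of Miao and Zhang (2015), who build on Marcet and Marimon (2019). Our foresight contract winds down through ever smaller stakes, a device used in other games by Bernheim and Dasgupta (1995) and Kamada and Kandori (2020).

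That public information can harm insurance is due to Hirshleifer (1971). Lepetyuk and Stoltenberg (2013), Denderski and Stoltenberg (2020), and Stoltenberg and Singh (2020) study the sign and the calibrated size of information effects under limited commitment in discrete time. Our Proposition 1 is a version of this familiar effect. We know of no earlier sharp bound on its size in this model.

The tracking problem is the one-dimensional denoising problem of Rudin, Osher, and Fatemi (1992), in the one-sided form of Tibshirani, Hoefling, and Tibshirani (2011). Its optimality conditions are the taut string conditions of Mammen and van de Geer (1997). Our reservoirs are continuous-time versions of the clipped messages in Johnson (2013) and Kolmogorov, Pock, and Rolínek (2016). Lifshits and Setterqvist (2015) and Schertzer (2018) study the taut string around a Brownian path, whereas ours surrounds an integrated Brownian path. Non-anticipating tracking is classical (Karatzas (1983)), and Autran (2026) extends it to fractional Brownian motion using finite blocks with resets, as we also do. The explicit constant and residual law for the anticipating problem appear to be new.

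## 2 Limited Commitment with Advance Information

Let $B$ be a standard Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$. The agent's income is an $\mathbb F$-adapted solution of

$$dY_t=\mu(Y_t)\,dt+\sigma(Y_t)\,dB_t,\qquad Y_0=y.$$

The principal's income is $\omega(Y_t)$. Both discount at the rate $\rho>0$. Their utilities $u$ and $u^p$ are $C^2$ on open intervals containing their incomes, with $u'>0>u''$ and $(u^p)'>0\ge (u^p)''$. We normalize $u'(y)=(u^p)'(\omega(y))=1$, so that utility is measured in units of initial consumption.

At income $y'$, a transfer $c$ to the agent gives the flow gains over autarky

$$g^a(y',c)=u(y'+c)-u(y'),\qquad g^p(y',c)=u^p(\omega(y')-c)-u^p(\omega(y')).$$

The autarkic marginal utility ratio and the dual function are

$$p(y')=\frac{(u^p)'(\omega(y'))}{u'(y')},\qquad \tilde g(y',Z)=\sup_c\,\{Zg^a(y',c)+g^p(y',c)\}.$$

**Assumption 1** *Near $y$, $\mu$ is bounded, $\sigma$ is positive and $C^1$, $\omega$ is continuous, and $p$ is $C^2$. Moreover, $p'(y)\neq0$.*

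**Assumption 2** *There are $0<Z_1<1<Z_2$ and $\rho_0>0$ such that $\bar g\equiv\tilde g(\cdot,Z_1)+\tilde g(\cdot,Z_2)$ satisfies $E\int_0^\infty e^{-\rho_0t}\bar g(Y_t)^2dt<\infty$.*

Since $\tilde g$ is nonnegative and convex in $Z$, we have $\tilde g(\cdot,Z)\le\bar g$ for $Z\in[Z_1,Z_2]$. Define

$$s=\sigma(y)|p'(y)|>0,\qquad \gamma=-u''(y)-(u^p)''(\omega(y))>0.$$

An *information structure* is a filtration $\mathbb G=\{\mathcal G_t\}$ that satisfies the usual conditions and contains $\mathbb F$. It may include arbitrary public signals. A forecast horizon $\Delta$ corresponds to $\mathbb F^\Delta=\{\mathcal F_{t+\Delta}\}$, and *perfect foresight* corresponds to $\mathbb F^\infty$.

A *contract* is a $\mathbb G$-progressive transfer process $c$ that keeps both consumptions in their domains and satisfies $E\int_0^\infty e^{-\rho t}|g^i(Y_t,c_t)|dt<\infty$ for $i=a,p$. It is *sustainable* if

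$$W^i_t\equiv E\left[\int_t^\infty e^{-\rho(r-t)}g^i(Y_r,c_r)\,dr\,\Big|\,\mathcal G_t\right]\ge0,\qquad t\ge0,\ i=a,p.$$

Its *surplus* is $E[W_0^a+W_0^p]$. Let $S_\rho(\mathbb G)$ be the supremum of the surplus over sustainable contracts. The case $\mathbb G=\mathbb F$ is the two-sided model of Miao and Zhang with autarky as the outside option.

**Proposition 1** *Under Assumption 2, $S_\rho(\mathbb F^\infty)\le S_\rho(\mathbb G)\le S_\rho(\mathbb F)<\infty$ for every $\rho\ge\rho_0$ and every $\mathbb G$.*

All proofs are in the appendix.

### 2.1 Heuristic Derivation of the Tracking Problem

This subsection is informal and is not used in the proofs. Let $H$ and $ZH$ be the cumulative multipliers on the principal's and the agent's constraints. Both must be nondecreasing, so $\ln H$ rises whenever $\ln Z$ falls. The dual problem minimizes

$$E\int_0^\infty e^{-\rho t}H_t\,\tilde g(Y_t,Z_t)\,dt,\qquad \tilde g(Y_t,Z_t)\approx\frac{(\ln Z_t-sB_t)^2}{2\gamma}.$$

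Consider a way of tracking $B$ whose mean squared error is $2M$ and whose downward movement per unit of time is $N$. Shrinking space by $\varepsilon$ and time by $\varepsilon^2$ changes $(M,N)$ to $(\varepsilon^2M,N/\varepsilon)$. The dual value is then about

$$\frac{s^2\varepsilon^2M/\gamma}{\rho-sN/\varepsilon}.$$

This is smallest at $\varepsilon=3sN/(2\rho)$, where it equals $\frac{27}{4}MN^2s^4/(\gamma\rho^3)$. Now $\frac{27}4MN^2$ is the cube of $\min_\varepsilon(\varepsilon^2M+N/\varepsilon)$. The surplus should therefore be proportional to the cube of the least long-run cost of tracking.

### 2.2 Tracking a Known Brownian Path

Let $V(z)$ denote the total downward variation of a path $z$. For a continuous path $w$ on $[0,L]$, define

$$J_L(w)=\min_z\left\{\frac12\int_0^L(z-w)^2dt+V(z)\right\},\tag{1}$$

where $z$ is right continuous, continuous at $L$, and of finite variation. The minimizer is unique. We call $d=z-w$ the *gap*.

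Let $Q_1,Q_2$ have the Beta$(1/6,1/6)$ law and $G_1,G_2$ the Gamma law with shape $1/3$ and scale one, all four independent. Taking the real cube root, define

$$D=\left[\frac92\,(Q_1+Q_2-1)\,\frac{G_1G_2}{G_1+G_2}\right]^{1/3}.\tag{2}$$

**Theorem 1** *(tracking) Let $w=B$ in (1). As $t\to\infty$ and $L-t\to\infty$, the gap $d(t)$ converges in distribution to $D$. Moreover,*

$$\lim_{L\to\infty}\frac{E[J_L(B)]}{L}=\lambda_*\equiv\left(\frac92\right)^{2/3}\frac{\pi}{\Gamma(1/6)^2}=0.2763\ldots$$

*The two terms in (1) contribute $\lambda_*/3$ and $2\lambda_*/3$ to this limit, respectively.*

For comparison, a tracker that keeps its gap in $[-b,b]$ by reflection uses no foresight. It costs $b^2/6+1/(4b)$ per unit of time, and the minimum over $b$ is $(9/128)^{1/3}=0.4127\ldots$

## 3 Bounds on the Loss from Information

### 3.1 Main Results

**Theorem 2** *(autarky is never optimal) Under Assumption 1, $S_\rho(\mathbb G)>0$ for every $\rho>0$ and every information structure $\mathbb G$. Under perfect foresight, some sustainable contract has $W_0^p>0$ almost surely.*

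**Theorem 3** *(sharp bound) Suppose that Assumptions 1 and 2 hold, and let $\Delta=\Delta(\rho)\in(0,\infty]$ satisfy $\rho^2\Delta\to\infty$. Then*

$$\lim_{\rho\to\infty}\rho^3S_\rho(\mathbb F)=\frac{9}{128}\frac{s^4}{\gamma},\qquad \lim_{\rho\to\infty}\rho^3S_\rho(\mathbb F^\Delta)=\lambda_*^3\,\frac{s^4}{\gamma}.$$

*Consequently,*

$$\lim_{\rho\to\infty}\ \inf_{\mathbb G}\frac{S_\rho(\mathbb G)}{S_\rho(\mathbb F)}=\frac{288\,\pi^3}{\Gamma(1/6)^6}=0.3002\ldots$$

The parties care about a horizon of order $1/\rho$. Theorem 3 shows that foreseeing a vanishing fraction of this horizon can do as much harm as foreseeing everything.

The contract that attains the bound under foresight is a sequence of short deposits. In each block of time, the agent saves with the principal when his own relative marginal utility is low and withdraws when it is high. His balance is never negative, so he does not default. The principal keeps the gain from each block. He does not default because the gains from later blocks exceed the balance he holds.

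### 3.2 Distribution of Transfers

Let $t_\rho$ be an independent exponential time with rate $\rho$. The law of $c_{t_\rho}$ is the discounted frequency distribution of transfers.

**Theorem 4** *(transfers) Suppose that Assumptions 1 and 2 hold. For each $\rho$, let $c^\rho$ be sustainable under $\mathbb G$, with surplus $(1-o(1))S_\rho(\mathbb G)$ as $\rho\to\infty$. Then $\gamma\rho\,c^\rho_{t_\rho}/s^2$ converges in distribution*

*(i) to the uniform law on $[-3/8,3/8]$, if $\mathbb G=\mathbb F$;*

*(ii) to $\lambda_*D$, if $\mathbb G=\mathbb F^\Delta$ with $\rho^2\Delta\to\infty$.*

The limiting variances are $3/64$ and $2\lambda_*^3/3$, and their ratio is again $0.3002\ldots$ Thus foresight makes transfers smaller in mean square. However, $D$ is unbounded, so transfers leave the original band with positive limiting frequency.

### 3.3 Examples

In Example II of Miao and Zhang, income is a geometric Brownian motion with drift $\mu$ and volatility $\sigma$. The agent has relative risk aversion $1-\alpha$, and the principal is risk neutral. Both assumptions hold, with $s=(1-\alpha)\sigma$ and $\gamma=(1-\alpha)/y$. By a change of time units, our limit is the same as letting $\sigma\to0$ with $\rho$ and $\mu/\sigma^2$ fixed. In that small-risk limit, any fixed positive forecast horizon destroys 69.98 percent of the surplus.

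In their Example III, incomes are $\pm\sigma B_t$ and both parties have constant absolute risk aversion $\gamma/2$. Both assumptions again hold, with $s=\gamma\sigma$. Expanding their equation (C.1) for large $\rho$ gives a band with half-width asymptotic to $3\gamma\sigma^2/(8\rho)$, which agrees with Theorem 4(i).

### 3.4 How Is the Discrete-Time Model Different?

No positive bound holds for all income processes. Consider the binomial model of Miao and Zhang, with period length $dt$ and discount factor $1/(1+\rho\,dt)$. The agent has logarithmic utility and the principal is risk neutral. Income grows by the factor $1\pm\sigma\sqrt{dt}$ with equal probabilities, where $\sigma\sqrt{dt}<1$. Their Proposition 3 shows that, without advance information, a non-autarkic sustainable contract exists if and only if $\sigma\sqrt{dt}>2\rho\,dt$.

**Proposition 2** *In the binomial model with perfect foresight, autarky is the only sustainable contract if $\sigma\sqrt{dt}<2\rho\,dt+(\rho\,dt)^2$.*

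Between the two thresholds, foresight destroys the entire surplus. A Brownian path escapes this outcome because it oscillates on every time scale.

## 4 Conclusion

With nondegenerate diffusion income, the failure of autarky to be optimal does not depend on shocks being unforeseen. In the impatient limit, public information can destroy just under 70 percent of the surplus and no more. We have not determined the worst-case fraction at a fixed discount rate, nor the loss from forecast horizons of order $\rho^{-2}$ or shorter.

## Appendix

## A Proofs

We first fix local coordinates. Let $X_t=\pm\int_y^{Y_t}dy'/\sigma(y')$, with the sign of $p'(y)$, and replace $B$ by $-B$ if that sign is negative. While $Y$ stays near $y$,

$$dX_t=b_t\,dt+dB_t,\qquad X_0=0,$$

with $b$ bounded. We regard $p$ as a function of $x$, so that $p(0)=1$ and $p'(0)=s$.

Let $k(x,q)$ be the principal's utility loss from giving the agent the flow gain $q$. Then $k(x,0)=0$ and $k_q(x,0)=p(x)$, and $k_{qq}$ is continuous with $k_{qq}(0,0)=\gamma$. Hence, as $(x,q)\to0$,

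$$k(x,q)=p(x)q+(1+o(1))\,\gamma q^2/2.\tag{A.1}$$

Let $\hat c(x,Z)$ attain the supremum in $\tilde g$, and put $\ell=\ln(Z/p(x))$. The first-order condition and Taylor's theorem give, as $(x,Z)\to(0,1)$,

$$\hat c=(1+o(1))\,\ell/\gamma,\qquad \tilde g=(1+o(1))\,\ell^2/(2\gamma).\tag{A.2}$$

By concavity, there is $r_0>0$ such that, for $(x,Z)$ near $(0,1)$ and every feasible $c$,

$$\tilde g-Zg^a-g^p\ge\tfrac{\gamma}{4}\min\{(c-\hat c)^2,r_0^2\}.\tag{A.3}$$

We write $\|w\|$ for the supremum norm. The letter $C$ denotes constants that may change from line to line.

A *reservoir* with net inflow $i$ is the two-sided reflection in $[0,1]$ of its initial content plus its cumulative inflow (Harrison (1985)). Its content $Q$ is absolutely continuous. Almost everywhere, $Q'\ge i$ on $\{Q<1\}$ and $Q'\le i$ on $\{Q>0\}$.

Given a path $w$ and a level $x$, consider two reservoirs with inflow $w-x$. Let $Q^-_x(t)$ be the content at $t$ of the one that starts empty at time $0$. Let $Q^+_x(t)$ be the content at $t$ of the one that starts full at time $L$ and runs backward.

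**Lemma 1** *Problem (1) has a unique minimizer $z$, which is measurable in $w$. Put $d=z-w$ and $\varphi(t)=-\int_0^td$.*

*(a) $0\le\varphi\le1$, $\varphi(L)=0$, $\|d\|\le2\|w\|$, and*

$$J_L(w)=\int_0^L\left(w\varphi'-\tfrac12\varphi'^2\right)\le L\|w\|^2/2.$$

*(b) Let $0<t<L$. If $z(t)>x$, then $Q_x^-(t)+Q_x^+(t)\ge1$. If $z(t)<x$, then $Q_x^-(t)+Q_x^+(t)\le1$.*

*(c) If $L\ge2$, then $|d(t)|\le1+\sup_{|r-t|\le1}|w(r)-w(t)|$.*

**Proof:** Truncating $z$ to the range of $w$ does not raise either term in (1). Helly's theorem then gives a minimizer with $\|d\|\le2\|w\|$, and strict convexity makes it unique. The map $w\mapsto z$ is a proximal map, so it is continuous in $L^2$. The upper bound on $J_L$ follows by taking $z=0$.

Adding a small constant to $z$ shows that $\varphi(L)=0$. Adding $\eta\mathbf 1_{[t,L]}$ with $\eta>0$ does not raise $V$, and subtracting it raises $V$ by at most $\eta$. Since $\varphi(t)=\int_t^Ld$, we obtain $0\le\varphi\le1$. Multiplying $z$ by $1\pm\eta$ gives

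$$V(z)=\int_0^L z\varphi'=-\int_0^L\varphi\,dz.$$

Substituting $z=w-\varphi'$ in the first equality gives the formula for $J_L$. The second shows that $z$ rises only where $\varphi=0$ and falls only where $\varphi=1$.

For (b), suppose that $z(t)>x$. Let $t_1<t_2$ be the endpoints of the maximal interval containing $t$ on which $z>x$. If $\varphi(t_1)>0$, then $t_1>0$ and $z$ is nonincreasing near $t_1$, which contradicts maximality. Thus $\varphi(t_1)=0$. Likewise, either $t_2=L$ or $\varphi(t_2)=1$. Hence

$$Q_x^-(t_1)\ge\varphi(t_1),\qquad Q_x^+(t_2)\ge1-\varphi(t_2).$$

On this interval the inflow $w-x$ exceeds $\varphi'$. So $Q_x^--\varphi$ increases whenever it is negative, and therefore $Q^-_x(t)\ge\varphi(t)$. The same argument in reverse time gives $Q_x^+(t)\ge1-\varphi(t)$.

If $z(t)<x$, use the maximal interval on which $z<x$. Now $\varphi(t_2)=0$, and either $t_1=0$ or $\varphi(t_1)=1$. All the comparisons are reversed.

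For (c), let $0<t<L$, and let $x$ exceed $w+1$ at all points within distance one of $t$. At least one reservoir has run for a unit of time, so it is empty at $t$. The other is not full. By (b), $z(t)\le x$. The lower bound is symmetric, and the endpoints follow by continuity. Q.E.D.

**Proof of Proposition 1:** Let $c'$ be sustainable under $\mathbb G'\supset\mathbb G$. Concavity gives

$$g^a/u'(Y_t)\le c_t'\le-g^p/(u^p)'(\omega(Y_t)).$$

Thus $c_t=E[c'_t|\mathcal G_t]$ is well defined for almost every $t$, and we take an optional version. By Jensen's inequality,

$$g^i(Y_t,c_t)\ge E[g^i(Y_t,c_t')|\mathcal G_t],\qquad i=a,p.$$

Together with $g^a+g^p\le\bar g(Y_t)$, this shows that $c$ satisfies the integrability condition. Its continuation gains are at least the conditional expectations of those of $c'$. Hence $c$ is sustainable under $\mathbb G$ and has no less surplus.

A contract sustainable under $\mathbb F^\infty$ satisfies both constraints path by path. It therefore remains sustainable under the filtration generated by $\mathbb F^\infty$ and $\mathbb G$. Both inequalities follow. Finiteness follows from $g^a+g^p\le\bar g$. Q.E.D.

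**Proof of Theorem 1:** We use three known formulas.

(F1) The area under a standard Brownian motion started at $x>0$, up to its first zero, has the law of $2x^3/(9G_1)$ (Kearney and Majumdar (2005), equation (12)).

(F2) A symmetric stable process of index $\alpha\in(0,2)$ started at $r\in(0,1)$ leaves $(0,1)$ upward with probability equal to the Beta$(\alpha/2,\alpha/2)$ distribution function at $r$ (Blumenthal, Getoor, and Ray (1961)).

(F3) For $a,b>0$ (Selberg (1944)),

$$\int_0^1\!\!\int_0^1[q_1q_2(1-q_1)(1-q_2)]^{a-1}|q_1-q_2|^{2b}dq_1dq_2=\frac{\Gamma(a)^2\,\Gamma(a+b)^2\,\Gamma(1+2b)}{\Gamma(2a+b)\,\Gamma(2a+2b)\,\Gamma(1+b)}.$$

*Step 1. The law of one reservoir.* Fix $x>0$, and write $Q^\pm$ for the reservoirs at the level $B_t+x$. Let $\beta(r)=B_{t-r}-B_t$, continued as a Brownian motion for $r>t$. Let $\theta$ be the first time that $\beta=x$, and define

$$\mathcal A=\int_0^\theta(x-\beta),\qquad I(r)=\int_\theta^{\theta+r}(\beta-x).$$

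We have $\Pr(\theta<t)\to1$. On this event the inflow is negative during $(t-\theta,t]$, so

$$Q^-(t)=(Q^-(t-\theta)-\mathcal A)^+.$$

The process $I$ is an integrated Brownian motion independent of $(\theta,\mathcal A)$. Its value $I(r)$ is the net inflow during the $r$ units of time before $t-\theta$.

Fix $a\in(0,1)$, and suppose that $I$ first leaves $(a-1,a)$ at the top, at a time $r_1<t-\theta$. If the reservoir is never full during the corresponding window, then $Q^-(t-\theta)\ge I(r_1)=a$. If it is last full $r\le r_1$ units before $t-\theta$, then $Q^-(t-\theta)\ge1+I(r)\ge a$. Symmetrically, an exit at the bottom implies $Q^-(t-\theta)\le a$. Neither conclusion depends on the initial content.

Sample $I$ at the inverse local time of $\beta(\theta+\cdot)$ at $x$. The result is a symmetric Lévy process. Brownian scaling multiplies areas by $h^3$ when it multiplies local time by $h$, so this process is stable with index $1/3$. Since $I$ is monotone on each excursion, it leaves the interval on the same side as the sampled process.

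By (F2), the probability of an exit at the top is $\Pr(Q_1\le1-a)=\Pr(Q_1\ge a)$. With (F1), we conclude that

$$Q^-(t)\Rightarrow\left(Q_1-\frac{2x^3}{9G_1}\right)^+.$$

*Step 2. The law of the gap.* The same argument applies to $Q^+(t)$, which depends only on the increments after $t$. Thus $Q^-(t)+Q^+(t)$ converges to a sum of two independent copies of the last limit. Each copy is less than one. Their sum is therefore at least one if and only if

$$Q_1+Q_2-1\ge\frac{2x^3}{9}\left(\frac1{G_1}+\frac1{G_2}\right),$$

that is, if and only if $D\ge x$. Equality has probability zero. By Lemma 1(b),

$$\limsup\Pr(d(t)>x)\le\Pr(D>x)\le\liminf\Pr(d(t)\ge x).$$

Negative $x$ is treated in the same way, with the empty space $1-Q^\pm$ in place of the content. Since $D$ has a continuous law, $d(t)\Rightarrow D$.

By Lemma 1(c), the fourth moment of $d(t)$ is bounded uniformly in $t$ and $L\ge2$. Hence

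$$\frac1L\,E\int_0^Ld^2\to E[D^2].\tag{A.4}$$

*Step 3. The division of the cost.* Let $j(L,h)$ be the expected minimum in (1) when $V$ is multiplied by $h>0$. It is nonnegative and superadditive in $L$. The choice $z(t)=B_{\lfloor t\rfloor}$ shows that it is $O(L)$. Thus $\lambda=\lim_Lj(L,1)/L$ exists and is finite. Brownian scaling gives $j(L,h)=h^{4/3}j(Lh^{-2/3},1)$, so $j(L,h)/L\to\lambda h^{2/3}$.

Let $z$ be the minimizer for $h=1$. Then

$$j(L,h)\le j(L,1)+(h-1)E[V(z)].$$

Any limit point $N$ of $E[V(z)]/L$ therefore satisfies $\lambda h^{2/3}\le\lambda+(h-1)N$ for all $h>0$. This forces $N=2\lambda/3$. The quadratic term thus contributes $\lambda/3$, and (A.4) gives $\lambda=\frac32E[D^2]$.

*Step 4. The constant.* The variable $Q_1+Q_2-1$ has the law of $Q_1-Q_2$. Formula (F3) with $a=1/6$ and $b=1/3$ gives

$$E|Q_1-Q_2|^{2/3}=\frac{2\pi\,\Gamma(1/3)}{\Gamma(1/6)^2}.$$

The sum $G_1+G_2$ is Gamma$(2/3)$. It is independent of $G_1/(G_1+G_2)$, which is Beta$(1/3,1/3)$. Hence

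$$E\left(\frac{G_1G_2}{G_1+G_2}\right)^{2/3}=\frac{\Gamma(4/3)}{\Gamma(2/3)}\cdot\frac{\Gamma(2/3)}{\Gamma(1/3)^2}=\frac1{3\Gamma(1/3)}.$$

Substituting into (2) yields $\frac32E[D^2]=\lambda_*$. Q.E.D.

The next three lemmas connect tracking to contracts. A *rule* of length $L$ measurably assigns to each path $w$ a path $z$ of the kind allowed in (1). Write $d=z-w$. We require $\|d\|$ and $V(z)$ to have all moments when $w$ is Brownian, and we set

$$M=\frac1{2L}E\int_0^Ld^2,\qquad N=\frac1LE\big[V(z)+|d(0)|+|d(L)|\big].$$

**Lemma 2** *Let Assumptions 1 and 2 hold, and fix a rule with $N>0$. Suppose that either $\mathbb G=\mathbb F^\Delta$ with $\rho^2\Delta\to\infty$, or $\mathbb G=\mathbb F$ and the rule is non-anticipating. Then*

$$\limsup_{\rho\to\infty}\rho^3S_\rho(\mathbb G)\le\tfrac{27}{4}MN^2s^4/\gamma.$$

**Proof:** Fix a small $\eta>0$. In this proof, $o(1)$ is a term bounded by a nonrandom number that vanishes when first $\rho\to\infty$ and then $\eta\to0$.

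*Step 1. Blocks.* Put $\varepsilon=3sN/(2\rho)$ and $\delta=L\varepsilon^2$. Apply the rule to the independent Brownian paths

$$w_n(r)=(B_{n\delta+\varepsilon^2r}-B_{n\delta})/\varepsilon,$$

and call the resulting gaps $d_n$. Define $d_t=d_n((t-n\delta)/\varepsilon^2)$ on $[n\delta,(n+1)\delta)$, with $d_{0-}=0$. In both cases of the lemma, this process is $\mathbb G$-adapted for large $\rho$, because $\delta=O(\rho^{-2})$.

Let $K_t$ be the downward variation of $B+\varepsilon d$ on $[0,t]$, including any jump at zero. Then $K_t\le\varepsilon\sum_{n\le t/\delta}\xi_n$, where the $\xi_n$ are independent copies of $V(z)+|d(0)|+|d(L)|$.

Let $\tau$ be the minimum of $\rho^{-1/2}$ and the first time that

$$|X_t|>\eta,\qquad\text{or}\qquad\varepsilon|d_t|>\eta,\qquad\text{or}\qquad K_t>\eta+(1+\eta)Nt/\varepsilon.$$

We claim that $\Pr(\tau<\rho^{-1/2})$ vanishes faster than any power of $1/\rho$. For the first event this follows from Gaussian tails. For the second, apply Markov's inequality to each of the $O(\rho^{3/2})$ blocks. For large $\rho$, the third event requires

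$$\sum_{i<n}(\xi_i-LN)>\frac{\eta}{2\varepsilon}+\eta LNn\quad\text{for some }n\ge1.$$

For each even $m$, the $m$th moment of this sum is $O(n^{m/2})$. The probability is thus at most $C\sum_nn^{m/2}(\rho+n)^{-m}=O(\rho^{1-m/2})$, which proves the claim.

*Step 2. Multipliers.* Set $Z_{0-}=1$ and $Z_t=p(X_t+\varepsilon d_t)$ for $t<\tau$. Set $Z_t=Z_{\tau-}$ afterward. Then $\ln Z$ has finite variation. Let $\ln H_t$ be its downward variation on $[0,t]$. Both $H$ and $ZH$ are adapted, bounded, and nondecreasing, and both equal one at $0-$.

On $[-2\eta,2\eta]$ we have $(\ln p)'=s+o(1)$. Since $sN/\varepsilon=2\rho/3$ and $b$ is bounded,

$$1\le H_t\le(1+o(1))\,e^{(2/3+o(1))\rho t}.$$

For a sustainable contract, Fubini's theorem and optional projection give

$$E\int_0^\infty e^{-\rho t}H_t\,g^p\,dt=E[W_0^p]+E\int_{[0,\infty)}e^{-\rho t}W_t^p\,dH_t\ge E[W_0^p].$$

The same holds for the agent with $ZH$. Write $\Lambda_t=\tilde g(Y_t,Z_t)-Z_tg^a-g^p\ge0$. Adding the two inequalities and using $H\ge1$, we obtain

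$$E[W_0^a+W_0^p]+E\int_0^\infty e^{-\rho t}\Lambda_t\,dt\le E\int_0^\infty e^{-\rho t}H_t\,\tilde g(Y_t,Z_t)\,dt.\tag{A.5}$$

*Step 3. Evaluation.* Before $\tau$, (A.2) gives $\tilde g=(1+o(1))s^2\varepsilon^2d_t^2/(2\gamma)$. The expected integral of $d_t^2/2$ over a block is $M\delta$, and $\rho\delta\to0$. The part of the right side of (A.5) before $\tau$ is therefore at most

$$(1+o(1))\,\frac{s^2\varepsilon^2M}{\gamma}\cdot\frac3\rho=(1+o(1))\,\frac{27}{4}MN^2\frac{s^4}{\gamma\rho^3}.$$

After $\tau$, use $\tilde g\le\bar g$ and $e^{-\rho t}H_t\le2e^{-\rho t/4}$. By the Cauchy-Schwarz inequality, the remaining part is at most

$$2\left(E\int_\tau^\infty e^{-\rho t/4}dt\right)^{1/2}\left(E\int_0^\infty e^{-\rho t/4}\bar g(Y_t)^2dt\right)^{1/2}.$$

By Step 1 and Assumption 2, this vanishes faster than $\rho^{-3}$. Q.E.D.

**Lemma 3** *Let Assumption 1 hold and $0<\lambda<\lambda_*$. For all large $\rho$, there are an event $\Omega_\rho\in\mathcal F_\infty$ and a contract sustainable under $\mathbb F^\infty$ such that $\Pr(\Omega_\rho)\to1$ and $W_0^p\ge\lambda^3s^4/(\gamma\rho^3)$ on $\Omega_\rho$. The transfers are uniformly small, and they vanish unless $t\le1$ and $Y_t$ is near $y$.*

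**Proof:** By Theorem 1, we can fix $L$, $\eta>0$, and $\lambda'>\lambda$ such that

$$\xi(w)\equiv J_L(w)-\eta(1+\|w\|)^2\quad\text{satisfies}\quad E[\xi(B)]>\lambda'L.$$

In this proof, $o(1)$ terms vanish as $\rho\to\infty$, uniformly in $n$ and over the event constructed below.

*Step 1. The contract.* Put $n_0=\rho^{3/2}$ and $t_0=0$. For $n\ge0$, define

$$\varepsilon_n=\frac{s\lambda}{\rho}\cdot\frac{n_0}{n_0+n},\qquad t_{n+1}=t_n+L\varepsilon_n^2,\qquad v_n=\frac{s\varepsilon_n^3}{\gamma}.$$

Then $T\equiv\lim t_n=L\sum\varepsilon_n^2=O(\rho^{-1/2})$. Let $w_n(r)=(B_{t_n+\varepsilon_n^2r}-B_{t_n})/\varepsilon_n$, and let $\varphi_n$ be the associated function in Lemma 1. At time $t=t_n+\varepsilon_n^2r$ with $0\le r<L$, give the agent the flow gain

$$q_t=-e^{\rho(t-t_n)}\,\frac{s\varepsilon_n}{\gamma}\,\varphi_n'(r).$$

Set $q_t=0$ after $T$. Since every $\varphi_n$ vanishes at both ends, the agent's continuation gain is $e^{\rho(t-t_n)}v_n\varphi_n(r)\ge0$.

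Consider the event on which $\sup_{t\le T}|X_t|\le\rho^{-1/8}$ and $(1+\|w_n\|)^2\le\varepsilon_n^{-1/2}$ for all $n$. Its probability tends to one, because $\sqrt T=O(\rho^{-1/4})$ and the second requirement fails with probability at most $C\sum\varepsilon_n^2$. On this event $q_t=o(1)$, so (A.1) applies. The mean value theorem also gives

$$p(X_t)-p(X_{t_n})=s\varepsilon_n\big[w_n(r)+o(1)(1+\|w_n\|)\big].$$

*Step 2. Profit within a block.* Let $\Pi_n$ be the principal's gain in block $n$, discounted to $t_n$. By (A.1),

$$\Pi_n=v_n\int_0^Lp(X_t)\,\varphi_n'\,dr-(1+o(1))\frac{s^2\varepsilon_n^4}{2\gamma}\int_0^L\varphi_n'^2\,dr.$$

Since $\int_0^L\varphi_n'=0$, we may subtract $p(X_{t_n})$ from $p(X_t)$. For large $\rho$, Lemma 1(a) then yields

$$\Pi_n\ge\frac{s^2\varepsilon_n^4}{\gamma}\Big[J_L(w_n)-o(1)(1+\|w_n\|)^2\Big]\ge\frac{s^2\varepsilon_n^4}{\gamma}\,\xi(w_n).$$

Apply the same expansion to the remainder of a block from any time $t$ in it. The principal's loss over that remainder, discounted to $t_n$, is at most

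$$p(X_{t_n})\,v_n\varphi_n(r)+C\varepsilon_n^4(1+\|w_n\|)^2\le(1+o(1))\,v_n.\tag{A.6}$$

*Step 3. The principal's constraint.* His continuation gain at $t_n$ satisfies

$$W^p_{t_n}\ge\frac{s^2\varepsilon_n^4}{\gamma}\sum_{j\ge0}\theta_{nj}\,\xi(w_{n+j}),\qquad \theta_{nj}=e^{-\rho(t_{n+j}-t_n)}\left(\frac{\varepsilon_{n+j}}{\varepsilon_n}\right)^4\in(0,1].$$

We have $\rho(t_{n+j}-t_n)\le js\lambda L\varepsilon_n$ and $(\varepsilon_{n+j}/\varepsilon_n)^4\ge\exp(-4j\varepsilon_n/(n_0\varepsilon_0))$. Since $n_0\varepsilon_0\to\infty$,

$$\Theta_n\equiv\sum_{j\ge0}\theta_{nj}\ge\frac{1-o(1)}{s\lambda L\varepsilon_n}.$$

The variables $\xi(w_n)$ are independent and identically distributed, with all moments. The fourth central moment of the weighted sum is thus at most $C(\sum_j\theta_{nj}^2)^2\le C\Theta_n^2$. Hence the sum is below $\lambda'L\Theta_n$ with probability at most $C\Theta_n^{-2}\le C\varepsilon_n^2$. The total of these probabilities over $n$ tends to zero.

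Remove these events from the event in Step 1, and call the result $\Omega_\rho$. On $\Omega_\rho$,

$$W^p_{t_n}\ge(1-o(1))\,(\lambda'/\lambda)\,v_n\qquad\text{for all }n.$$

Both $v_{n+1}/v_n$ and $e^{-\rho(t_{n+1}-t_n)}$ equal $1-o(1)$, while $\lambda'/\lambda>1$. So the discounted value of $W^p_{t_{n+1}}$ exceeds the loss in (A.6), and the principal's constraint holds at every date. Moreover, $W_0^p\ge v_0=\lambda^3s^4/(\gamma\rho^3)$.

Use this plan on $\Omega_\rho$ and autarky elsewhere. Perfect foresight allows that choice to be made at date zero. Q.E.D.

**Lemma 4** *Under Assumption 1, $\liminf_{\rho\to\infty}\rho^3S_\rho(\mathbb F)\ge\frac9{128}s^4/\gamma$.*

**Proof:** Fix $0<\beta<3/8$ and $\eta>0$ with $4\beta/3+2\eta<1/2$. Choose $r>0$ so small that, for $|x|,|q|\le r$, the error $o(1)$ in (A.1), $|p-1|$, and $|p'/s-1|$ are all at most $\eta$. Let $\theta$ be the exit time of $X$ from $(-r,r)$. Put

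$$\chi(x)=(1-x^2/r^2)^2,\qquad \varepsilon=\beta s/\rho,\qquad m_t=\varepsilon\chi(X_t).$$

On $[0,\theta)$, let $R$ be the reflection of $-\int dB/m$ in $[-1,1]$. Define

$$v=\frac{4sm^3}{3\gamma},\qquad A=v\left(\frac12+\frac{3R-R^3}{4}\right),\qquad \Psi=p(X)(v-A)+\frac{s^2m^4}{4\gamma}(1-R^2)^2.$$

Both $A$ and $\Psi$ are nonnegative and bounded, and both tend to zero as $t\uparrow\theta$. Their derivatives in $R$ vanish at $\pm1$, so reflection contributes nothing to Itô's formula.

Let $\mathcal D$ denote the drift of a process. Since $\chi'^2\le C\chi$, the drift and the volatility of $m^j$ are $O(\varepsilon m^{j-1})$ for $j=3,4$. Also, $\rho m$ is bounded. Give the agent the flow gain

$$q\equiv\rho A-\mathcal DA=\frac{smR}{\gamma}+O(\varepsilon m)$$

before $\theta$, and use autarky afterward. Itô's formula gives

$$\mathcal D\Psi=-p\,\mathcal DA+\frac{s^2m^2}{\gamma}\left[\frac{p'}{s}(1-R^2)+\frac{3R^2-1}{2}+O(\varepsilon)\right].$$

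Note that $(1-R^2)+(3R^2-1)/2-R^2/2=1/2$ and $\rho v\le(4\beta/3)s^2m^2/\gamma$. Using (A.1), we obtain for large $\rho$

$$\mathcal D\Psi-\rho\Psi-k(X,q)\ge\frac{s^2m^2}{\gamma}\left[\frac12-\frac{4\beta}3-2\eta-O(\varepsilon)\right]\ge0.$$

Set $A=\Psi=0$ from $\theta$ on. By localization and bounded convergence, $W^a=A\ge0$ and $W^p\ge\Psi\ge0$. The surplus is at least $v_0=\frac43\beta^3s^4/(\gamma\rho^3)$. Now let $\beta\uparrow3/8$. Q.E.D.

**Proof of Theorem 2:** Consider a bounded deterministic flow with bounded support. Its continuation values at the rates $\rho<\rho'$ satisfy

$$W_t^{(\rho)}=W_t^{(\rho')}+(\rho'-\rho)\int_t^\infty e^{-\rho(r-t)}W_r^{(\rho')}dr.$$

Thus the contract of Lemma 3 for the rate $\rho'$ remains sustainable at the rate $\rho$, with no smaller gains.

Since $\Pr(\Omega_{\rho'})\to1$, almost every path lies in $\Omega_{\rho'}$ for some integer $\rho'>\rho$ to which the lemma applies. Use the plan for the least such integer. This gives $W_0^p>0$ almost surely.

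For general $\mathbb G$, take conditional expectations as in the proof of Proposition 1. Assumption 2 is not needed here. The transfers are small and vanish unless $Y_t$ is near $y$, so all flow gains are bounded. Q.E.D.

**Proof of Theorem 3:** First take the minimizer of (1) as the rule. Lemma 1(a) supplies the required moments. Lemma 1(c) bounds $E[|d(0)|+|d(L)|]$ uniformly in $L\ge2$. By Theorem 1, $(M,N)\to(\lambda_*/3,2\lambda_*/3)$ as $L\to\infty$, so $\frac{27}4MN^2\to\lambda_*^3$. Lemma 2 gives the upper bound for $\mathbb F^\Delta$. Lemma 3 and Proposition 1 give the lower bound.

Next take the non-anticipating rule whose gap is the reflection of $-w$ in $[-1,1]$. Write $z=z^+-z^-$ for its two regulators. Itô's formula gives

$$d(L)^2=-2\int_0^Ld\,dw+L-2\big(z^+(L)+z^-(L)\big).$$

Hence $V(z)=z^-(L)$ has all moments, and by symmetry its mean is $L/4+O(1)$. The gap converges to the uniform law on $[-1,1]$ (Harrison (1985)). Thus $(M,N)\to(1/6,1/4)$ and $\frac{27}4MN^2\to9/128$. Lemmas 2 and 4 give the limit for $\mathbb F$.

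By Proposition 1, the infimum over $\mathbb G$ is attained at $\mathbb F^\infty$. The limiting ratio is $128\lambda_*^3/9=288\pi^3/\Gamma(1/6)^6$. Q.E.D.

**Proof of Theorem 4:** Use the corresponding rule from the preceding proof, and write $\hat c_t=\hat c(X_t,Z_t)$. Apply (A.5) to $c^\rho$. By Theorem 3 and Step 3 of the proof of Lemma 2,

$$\limsup_{\rho\to\infty}\ \rho^3E\int_0^\infty e^{-\rho t}\Lambda_t\,dt$$

is arbitrarily small when $L$ is large and $\eta$ is then small. By (A.3), the same is true of

$$\limsup_{\rho\to\infty}E\Big[\min\big\{\rho^2(c^\rho_{t_\rho}-\hat c_{t_\rho})^2,\,1\big\}\,\mathbf 1_{\{t_\rho<\tau\}}\Big].$$

Moreover, $\Pr(t_\rho<\tau)\to1$. On that event, (A.2) gives

$$\gamma\rho\,\hat c_{t_\rho}/s^2=(1+o(1))\,\tfrac32N\,d_{t_\rho}.$$

Since $\rho\delta\to0$, the law of $d_{t_\rho}$ tends to that of the rule's gap at a uniform time in $[0,L]$. Now let $L\to\infty$. In case (i), this law tends to the uniform law on $[-1,1]$ and $\frac32N\to3/8$. In case (ii), it tends to the law of $D$ by Theorem 1, and $\frac32N\to\lambda_*$. Letting $\rho\to\infty$, $\eta\to0$, and $L\to\infty$, in that order, proves both claims. Q.E.D.

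**Proof of Proposition 2:** Let $\beta=1/(1+\rho\,dt)$ and $\Sigma_n=W_n^a+W_n^p/Y_n\ge0$, where the gains are measured in log consumption and in goods, respectively. Under perfect foresight, the recursions for continuation gains hold path by path. The inequality $\ln x\le x-1$ gives both

$$\Sigma_n\le\beta\max\{1,Y_{n+1}/Y_n\}\,\Sigma_{n+1}$$

and

$$\Sigma_n\le\sum_{j\ge0}\beta^j\left(\frac{Y_{n+j}}{Y_n}-1-\ln\frac{Y_{n+j}}{Y_n}\right)dt.$$

The last bound is finite, and its law does not depend on $n$. The hypothesis says that $\ln\beta+\frac12\ln(1+\sigma\sqrt{dt})<0$. By the law of large numbers, products of the factors in the first inequality tend to zero.

Iterating that inequality therefore bounds $\Sigma_n$ by a sequence that tends to zero in probability. Hence $W_n^p=0$ for every $n$, and all transfers vanish. Q.E.D.
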